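# False Limits and Exact Rates of an Algorithm for Generalized Fractional Programs on Unbounded Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dinkelbach-type algorithm of Crouzeix, Ferland, and Schaible is studied on unbounded feasible regions, assuming that its first subproblem has a finite value. For $p\ge2$ ratios with convex numerators and affine denominators on a convex subset of $R^n$, the parametric function has at most $\min(n,p)$ discontinuities. If the region is a polyhedron, the numerators are convex polynomials of degree at most $d$, and least-norm solutions of the subproblems are used, then the algorithm converges to the optimal value or to one of at most $m=\min(n,p-1)$ critical values. The distance to the limit is $O(k^{-1/\kappa})$, where $\kappa=1+d+\cdots+d^{m-1}$. This exponent is exact for $d=1$ and for even $d$. For linear ratios, we characterize the recession data that admit a false limit, and we determine the worst-case exponent at each possible critical limit.

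**Key Words.** Generalized fractional programming, Dinkelbach-type algorithm, unbounded feasible regions, false convergence, sublinear convergence.

## 1. Introduction

This paper is concerned with the program

$$\text{(P)}\qquad \bar\theta=\inf_{x\in S}\ \max_{1\le i\le p} f_i(x)/g_i(x),$$

where $S\subset R^n$ is nonempty and may be unbounded. All functions are continuous on $S$, the denominators are positive there, and $p\ge2$. Extending the method of Dinkelbach (Ref. 1), Crouzeix, Ferland, and Schaible (Ref. 2) solve (P) through the subproblems

$$(\mathrm P_\theta)\qquad F(\theta)=\inf_{x\in S}\ \max_{1\le i\le p}\,[f_i(x)-\theta g_i(x)].$$

They prove linear convergence for compact $S$. For linear ratios on an unbounded polyhedron, they impose a positivity assumption and pass to a dual program. They also observe, in their Example 2.5, that $F$ can have a finite jump, that the iterates can be unbounded, and that the algorithm can converge nevertheless. We ask whether this example is typical. How many jumps can $F$ have? Where does the algorithm go when $S$ is unbounded, and how fast?

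Later work has mainly aimed at superlinear convergence. It uses normalized subproblems (Refs. 3–5), a dual method (Ref. 6), or other modifications (Ref. 7). Without compactness, convergence is known under conditions on the denominators along the iterates (Refs. 2, 8) and for prox-regularized variants (Ref. 9). For the related differential correction algorithm, Cheney and Powell (Ref. 10) show that convergence can drop from superlinear to linear when no best approximation exists. We know of no earlier description of the possible limits, and of no exact sublinear rate.

In Section 2, we attach a threshold to each ratio of a convex program and show that $F$ can jump only at these thresholds. Section 3 shows that the algorithm can fail to reach $\bar\theta$ even with two linear ratios, whatever weights are used. The main rate theorem, for convex polynomial numerators and least-norm solutions, is in Section 4. For linear ratios and $n\ge p-1$, it says that coming within $\epsilon$ of the limit takes on the order of $\epsilon^{-(p-1)}$ iterations in the worst case. For convex quadratic numerators, the exponent $p-1$ becomes $2^{p-1}-1$. This gives a precise form to the remark in Ref. 2 that additional ratios slow the method down. In Section 5, both the failure and the rate are traced, for linear ratios, to the recession data.

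## 2. Critical Values of F

The following assumption holds throughout:

(A1) $S$ is convex, the $f_i$ are convex, and $g_i(x)=b_ix+\beta_i$ is affine.

From Proposition 2.1 of Ref. 2, $F$ is nonincreasing, and $F(\theta)<0$ exactly when $\theta>\bar\theta$. Put $h_i(x,\theta)=f_i(x)-\theta g_i(x)$. For a nonempty set $R$ of indices, let

$$H_R=\max_{i\in R}h_i,\qquad F_R(\theta)=\inf_{x\in S}H_R(x,\theta),\qquad X_R(\theta,c)=\{x\in S\mid H_R(x,\theta)\le c\}.$$

An index $i\in R$ is *free in $R$ at $\theta$* if $h_i(\cdot,\theta)$ is unbounded below on $X_R(\theta,c)$ for some $c$. When $R=\{1,\dots,p\}$, we omit the subscript and the words "in $R$".

**Proposition 2.1.**

(a) If $i$ is free in $R$ at $\theta$, it is free in $R$ at every $\mu>\theta$.

(b) If $i\in R$ is not free in $R$ at $\mu$, then $g_i$ is bounded on $X_R(\theta,c)$ for all $\theta<\mu$ and all $c$.

(c) If every index outside $R$ is free at $\theta$, then $F_R(\theta)=F(\theta)$. Moreover, an index of $R$ is then free in $R$ at $\theta$ if and only if it is free at $\theta$.

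(d) $F(\theta)=-\infty$ if and only if all indices are free at $\theta$.

**Proof.** For $\theta<\mu$, we have $h_i(x,\mu)=h_i(x,\theta)-(\mu-\theta)g_i(x)$ and $X_R(\theta,c)\subset X_R(\mu,c)$. This gives (a) and (b).

(c) For each $j\notin R$, take a sequence in a common set $X(\theta,c)$ along which $h_j\to-\infty$. The average $z^l$ of these sequences lies in $X(\theta,c)$, and $h_j(z^l,\theta)\to-\infty$ for all $j\notin R$. For $x\in S$ and $0<t<1$, the point $x'=(1-t)x+tz^l$ satisfies

$$h_i(x',\theta)\le(1-t)h_i(x,\theta)+tc,\qquad i\in R.$$

The remaining $h_j(x',\theta)$ fall below any prescribed number when $l$ is large. Letting $t\to0$ gives $F(\theta)\le F_R(\theta)$. Taking $t=1/2$ shows that an index which is free in $R$ is free. The reverse statements are immediate.

(d) If all indices are free, average over all of them as in (c). The converse is immediate. □

Define

$$\tau_i=\inf\{\theta\mid i\text{ is free at }\theta\}\in[-\infty,+\infty],\qquad \tau^+=\max_i\tau_i .$$

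The finite numbers among the $\tau_i$ are the *critical values*. Those smaller than $\tau^+$ are called *inner*. By Proposition 2.1(d), $F$ is finite to the left of $\tau^+$ and equals $-\infty$ to its right.

**Theorem 2.1.**

(a) Let $\theta<\tau^+$ and $I=\{i\mid\tau_i>\theta\}$. Then $F_I$ is finite and Lipschitz near $\theta$, and $F=F_I$ on an interval $(\theta,\theta+\eta)$. If $\theta$ is not critical, then $F=F_I$ on a neighborhood of $\theta$.

(b) There are at most $\min(n,p)$ critical values, and at most $m=\min(n,p-1)$ inner ones. Hence, $F$ has at most $\min(n,p)$ discontinuities, counting a drop to $-\infty$.

**Proof.** (a) Choose $\eta>0$ with $\theta+2\eta<\min_{i\in I}\tau_i$. On $(\theta,\theta+2\eta]$, the free indices are exactly those outside $I$. By Proposition 2.1(c), $F=F_I$ there, and no index is free in $I$.

By Proposition 2.1(b), the $g_i$, $i\in I$, have a common bound $G$ on $X_I(\theta+\eta,c)$, where $c=F_I(\theta-\eta)+1$. For $|\mu-\theta|\le\eta$, the infimum defining $F_I(\mu)$ may be restricted to this set. It is then an infimum of $G$-Lipschitz functions of $\mu$, and it is finite at $\theta+\eta$.

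If $\theta$ is not critical, the indices outside $I$ are free on a whole neighborhood of $\theta$, so $F=F_I$ there.

(b) The bounds $p$ and $p-1$ are clear. Let $t_1<\cdots<t_q$ be the critical values, and choose

$$\mu_0<t_1<\mu_1<\cdots<t_q<\mu_q .$$

We claim that, for each $l$, some $g_j$ with $\tau_j=t_l$ is unbounded on some $X(\mu_l,c)$.

Suppose not, and let $R=\{i\mid\tau_i\ge t_l\}$. Using Proposition 2.1(b) for the indices with $\tau_i>t_l$, we see that every $g_i$, $i\in R$, is bounded on every $X(\mu_l,c)$. Take $j$ with $\tau_j=t_l$ and a sequence in some $X(\mu_l,c)$ along which $h_j(\cdot,\mu_l)\to-\infty$. Along this sequence, replacing $\mu_l$ by $\mu_{l-1}$ changes each $h_i$, $i\in R$, by a bounded amount. Thus $j$ is free in $R$ at $\mu_{l-1}$. By Proposition 2.1(c), it is free at $\mu_{l-1}<\tau_j$, a contradiction.

Now fix a large $c$, and let $V_l$ be the space of linear functionals that are bounded on $X(\mu_l,c)$. These spaces decrease with $l$. The claim and Proposition 2.1(b) give $b_j\in V_{l-1}\setminus V_l$. Hence $q\le n$. □

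**Example 2.1.** Let $q=\min(n,p)$, $S=R^n_+$, and

$$f_i(x)=ix_i-i,\qquad g_i(x)=1+x_i,\qquad i=1,\dots,q,$$

with one ratio repeated if $p>q$. Then $\tau_i=i$. We have $F(\theta)=-\theta-\min\{i\mid i\ge\theta\}$ for $\theta\le q$, and $F(\theta)=-\infty$ for $\theta>q$. So the bound on the number of discontinuities is attained.

If the denominators are only concave, replace them by new variables $t_i$ with $0<t_i\le g_i(x)$. This leaves $F(\theta)$ unchanged for $\theta\ge0$. Hence $F$ still has at most $p$ discontinuities on $(0,\infty)$.

## 3. Description and Limits of the Algorithm

Let $M(\theta)$ be the set of optimal solutions of $(\mathrm P_\theta)$. The algorithm of Ref. 2 reads as follows.

*Step 1.* Choose $x^0\in S$ and put $k=1$.

*Step 2.* Put $\theta_k=\max_i f_i(x^{k-1})/g_i(x^{k-1})$. If $F(\theta_k)=0$, stop. In this case, $\theta_k=\bar\theta$.

*Step 3.* Choose $x^k\in M(\theta_k)$, increase $k$ by one, and return to Step 2.

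We always assume $F(\theta_1)>-\infty$, since otherwise Step 3 cannot be carried out. Thus $\theta_1\le\tau^+$.

A *least-norm run* chooses the point of $M(\theta_k)$ of smallest Euclidean norm. Our upper bounds for such runs use only $\|x^k\|\le C(1+\operatorname{dist}(0,M(\theta_k)))$, so they hold for other norms too. A *weighted run* takes for $x^k$ any minimizer of $\max_i h_i(x,\theta_k)/w_i^k$ on $S$, with arbitrary weights $w_i^k>0$. The normalized algorithm of Ref. 3 is the case $w_i^k=g_i(x^{k-1})$.

With $\bar g=\max_i g_i$, we have, as in Proposition 3.1 of Ref. 2,

$$\theta_k-\theta_{k+1}=\min_i\frac{-h_i(x^k,\theta_k)}{g_i(x^k)}\ \ge\ \frac{-H(x^k,\theta_k)}{\bar g(x^k)} .\tag{1}$$

In an infinite run, $\theta_k$ therefore decreases strictly to a limit $\theta_*$ with $\bar\theta\le\theta_*<\tau^+$. We call $\theta_*$ a *false limit* if $\theta_*>\bar\theta$.

**Example 3.1.** Let $S=\{x\in R^2\mid x_1\ge0,\ 0\le x_2\le1\}$ and

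$$f_1(x)=1-2x_2,\qquad g_1(x)=1+x_1,\qquad f_2(x)=x_2-2,\qquad g_2(x)=1 .$$

Then $\bar\theta=-1$, attained only at $(0,1)$. The function $F$ is finite everywhere, with $F(0)=-1$ and $F(\theta)=-2-\theta$ for $\theta>0$.

For $\theta>0$, the term $h_1$ can be made arbitrarily negative without changing $h_2$. Hence every solution of every weighted subproblem has $x_2=0$, and its first ratio is positive. Starting from $x^0=0$, all weighted runs thus have $\theta_k>0$ for all $k$. The least-norm run is

$$x^k=(3/\theta_k,0),\qquad \theta_{k+1}=\theta_k/(3+\theta_k).$$

It converges to the inner critical value $0$.

Under (A1) alone, $M(\theta)$ may be empty, so we first consider approximate solutions. Let $S$ be closed and $0<\sigma_k<1$. A *relaxed run* takes for $x^k$ the least-norm point of $X(\theta_k,\sigma_kF(\theta_k))$. Inequality (1) still holds.

**Theorem 3.1.** Assume that $S$ is closed, $\sigma_k\to\sigma<1$, and $\sum_k\sigma_k=\infty$. Then a false limit $\theta_*$ of a relaxed run satisfies

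$$F(\theta_*)\ge\sigma F(\theta_*+).\tag{2}$$

Hence it is an inner critical value at which $F$ jumps. If $\sigma=0$, there is no false limit.

**Proof.** We have $F(\theta_k)\uparrow F(\theta_*+)\le F(\theta_*)<0$. If (2) fails, some $x\in S$ has $H(x,\theta_*)<\sigma F(\theta_*+)$. For large $k$,

$$H(x,\theta_k)\le H(x,\theta_*)\le\sigma_kF(\theta_k),$$

so $\|x^k\|\le\|x\|$. Then (1) gives $\theta_k-\theta_{k+1}\ge c\sigma_k$ with $c>0$, which contradicts $\sum\sigma_k=\infty$.

By (2), $F(\theta_*)>F(\theta_*+)$, and Theorem 2.1 applies. For $\sigma=0$, (2) contradicts $F(\theta_*)<0$. □

Thus, sufficiently inaccurate least-norm solutions avoid a trap from which exact solutions cannot escape. In the remaining sections, the subproblems are solved exactly.

## 4. Polynomial Case

We now add the following assumption:

(A2) $S$ is a polyhedron with recession cone $K$, and each $f_i$ is a polynomial of degree at most $d$, $d\ge1$, which is convex on $R^n$.

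Two known results will be used.

* A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there (Ref. 11). Applied to $\inf\{\lambda\mid h_i(x,\theta)\le\lambda \text{ for all } i,\ x\in S\}$, this gives $M(\theta)\neq\emptyset$ whenever $F(\theta)$ is finite.
* If $\Pi$ is a linear map, there is a constant $C$ such that each $z\in\Pi S$ has a preimage $x\in S$ with $\|x\|\le C(1+\|z\|)$. This follows from Hoffman's error bound (Ref. 12).

Since $S$ is a polyhedron, the $g_i$ have a common lower bound $g_0>0$ on $S$. Also, $b_ir\ge0$ for $r\in K$. For $\bar\theta<\mu<\theta$, we have $F(\theta)\le F(\mu)-g_0(\theta-\mu)$ and $F(\mu)<0$. Hence $\bar\theta$ is finite and $F(\theta_k)\le-g_0(\theta_k-\bar\theta)$. By (1), there is $c>0$ such that

$$\theta_k-\theta_{k+1}\ge c\,\frac{\theta_k-\bar\theta}{1+\|x^k\|}.\tag{3}$$

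It remains to bound $\|x^k\|$.

Let $L_i$ be the subspace of directions along which $f_i$ is affine. A finite convex function that is affine on one line is affine, with the same slope, on all parallel lines (Ref. 13, Theorem 8.8). If $Q_i$ is the orthogonal projector with kernel $L_i$, we can therefore write

$$f_i(x)=f_i(Q_ix)+a_ix$$

with $a_i$ linear. For $r\notin L_i$ and any $x$, the function $t\mapsto f_i(x+tr)$ is a nonaffine convex polynomial, so it grows faster than linearly.

Call $r\in K$ a *descent direction for $R$ at $\theta$* if

$$Q_ir=0,\qquad (a_i-\theta b_i)r\le0,\qquad i\in R,$$

with at least one strict inequality. It remains a descent direction when $\theta$ increases. Every index with strict inequality is free in $R$.

**Proposition 4.1.** If there is no descent direction for $R$ at $\theta$, then the map

$$Tx=\bigl(Q_ix,\ (a_i-\theta b_i)x\bigr)_{i\in R}$$

is bounded on every $X_R(\theta,c)$. In particular, no index is free in $R$ at $\theta$.

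**Proof.** The image of $X_R(\theta,c)$ is the closed convex set

$$\{(u,v)\in TS\mid f_i(u_i)+v_i-\theta\beta_i\le c,\ i\in R\}.$$

If it is unbounded, it contains a ray. The recession cone of the polyhedron $TS$ is $TK$, so this ray has a direction $Tr\ne0$ with $r\in K$. Superlinear growth forces $Q_ir=0$ for $i\in R$, and then $(a_i-\theta b_i)r\le0$. As $Tr\ne0$, one of these inequalities is strict. □

Removing constraints successively along such directions is familiar from proofs of Frank–Wolfe theorems (Refs. 11, 14). The next result measures the cost of this process as the parameter approaches a critical value. Put

$$\kappa=1+d+\cdots+d^{m-1},\qquad m=\min(n,p-1).$$

**Proposition 4.2.** Let $\tau<\tau^+$ be a real number. Then

$$\operatorname{dist}(0,M(\theta))=O((\theta-\tau)^{-\kappa})\qquad\text{as }\theta\downarrow\tau .$$

If $\tau$ is not critical, this distance stays bounded.

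**Proof.** Let $I=\{i\mid\tau_i>\tau\}$, and choose $\eta\in(0,1)$ with $\tau+2\eta<\min_{i\in I}\tau_i$. Below, $\theta$ ranges over $(\tau,\tau+\eta)$, and $\eta$ is decreased finitely many times.

*(i) The indices in $I$.* By Proposition 2.1, no index is free in $I$ at any parameter up to $\tau+2\eta$. Hence there is no descent direction for $I$ at these parameters. By Propositions 4.1 and 2.1(b), the map $\Pi x=(Q_ix,a_ix,b_ix)_{i\in I}$ is bounded on $X_I(\tau+\eta,F(\tau))$. This set contains every $M(\theta)$, and $H_I(x,\theta)$ depends on $x$ only through $\Pi x$. Hoffman's bound therefore gives points $\hat x(\theta)\in S$ with

$$H_I(\hat x(\theta),\theta)\le F(\theta),\qquad \|\hat x(\theta)\|=O(1).\tag{4}$$

*(ii) Removal of the other indices.* Let $R_0=\{1,\dots,p\}$, and suppose that $R_s\supsetneq I$ has been defined. The indices of $R_s\setminus I$ are free at $\theta$, hence free in $R_s$. By Proposition 4.1, a descent direction for $R_s$ at $\theta$ exists.

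Let $J_s$ be the set of indices at which some such direction has strict inequality. This set is nonempty, disjoint from $I$, and nondecreasing in $\theta$. After decreasing $\eta$, it does not depend on $\theta$. Put $R_{s+1}=R_s\setminus J_s$. After finitely many stages, we reach $R_q=I$.

Define the increasing subspaces

$$W_s=\{r\mid Q_ir=0,\ a_ir=b_ir=0\ \text{ for all } i\in R_s\}.$$

Adding and scaling descent directions, we obtain a descent direction $r$ for $R_s$ at $\theta$ with

$$(\theta b_i-a_i)r\ge1,\qquad i\in J_s.\tag{5}$$

For $i\in R_{s+1}$, we have $(a_i-\theta b_i)r=0$. We also have $b_ir=0$, since otherwise $i$ would belong to $J_s$ at a slightly larger parameter. Thus $r\in W_{s+1}\setminus W_s$. The numbers

$$\ell_s=\min\bigl(|J_s|,\ \dim W_{s+1}-\dim W_s\bigr)$$

consequently satisfy $\ell_s\ge1$ and $\sum_s\ell_s\le m$.

*(iii) Size of the directions.* System (5) has a solution in the polyhedral cone

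$$K_s=\{r\in K\cap W_{s+1}\mid Q_ir=0,\ i\in J_s\},$$

which does not depend on $\theta$. Write $K_s=\{Gu\mid u\ge0\}$, add slack variables to (5), and take a basic feasible solution. Let $r_s(\theta)$ be the corresponding point of $K_s$.

The $b_i$, $i\in J_s$, vanish on $W_s$, and the columns of $G$ lie in $W_{s+1}$. So the matrix $(b_iG)_{i\in J_s}$ has rank at most $\ell_s$. The determinant of the basis is therefore a nonzero polynomial in $\theta$ of degree at most $\ell_s$. There are finitely many bases, so Cramer's rule gives

$$\|r_s(\theta)\|=O((\theta-\tau)^{-\ell_s}).$$

*(iv) Construction of a solution.* Start from $x=\hat x(\theta)$. For $s=q-1,\dots,0$, replace $x$ by $x+t\,r_s(\theta)$, where

$$t=\max\bigl(0,\ H_{J_s}(x,\theta)-F(\theta)\bigr)\le C(1+\|x\|)^d .$$

This step keeps $x$ in $S$, brings the $h_i$ with $i\in J_s$ to at most $F(\theta)$, and does not increase those with $i\in R_{s+1}$. The final point lies in $M(\theta)$.

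If $\|x\|=O((\theta-\tau)^{-E})$ before the step, then the same bound holds afterward with $dE+\ell_s$ in place of $E$. Since $\ell_s\ge1$, this is at most the result of applying the map $E\mapsto dE+1$ to $E$ a total of $\ell_s$ times. We start from $E=0$, and $\sum\ell_s\le m$. The final exponent is thus at most $\kappa$.

If $\tau$ is not critical, the indices outside $I$ are free at $\tau$ itself. We can then define the sets $J_s$, and descent directions $r_s$ satisfying (5), at the fixed parameter $\tau$. These directions also serve in (iv) for all $\theta>\tau$, so the resulting points are bounded. □

**Theorem 4.1.** Assume (A1), (A2), and $F(\theta_1)>-\infty$. Consider an infinite least-norm run with limit $\theta_*$.

(a) If $\theta_*$ is not one of the at most $m$ inner critical values, then $\theta_*=\bar\theta$ and the convergence is linear.

(b) In all cases, $\theta_k-\theta_*=O(k^{-1/\kappa})$. The constant depends on the program and the starting point.

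(c) For all $n\ge1$ and $p\ge2$, and for $d=1$ or $d$ even, there are a program and a least-norm run with $\theta_k-\bar\theta\sim(\kappa k)^{-1/\kappa}$.

**Proof.** (a) Since $\theta_*<\tau^+$, the limit is not critical. By Proposition 4.2, the $x^k$ are bounded. Then (3) gives $\theta_{k+1}-\bar\theta\le(1-c')(\theta_k-\bar\theta)$ with $c'>0$.

(b) Let $e_k=\theta_k-\theta_*$. For large $k$, Proposition 4.2 and (3) give $e_k-e_{k+1}\ge c'e_k^{\kappa+1}$. By the mean value theorem,

$$\kappa\,\frac{e_k-e_{k+1}}{e_k^{\kappa+1}}\ \le\ e_{k+1}^{-\kappa}-e_k^{-\kappa}\ \le\ \kappa\,\frac{e_k-e_{k+1}}{e_{k+1}^{\kappa+1}}.\tag{6}$$

Summing the left inequality proves (b).

(c) Use Example 4.1 below, adding dummy variables or repeated ratios if necessary. □

**Example 4.1.** Let $S=R^m_+$ and $p=m+1$. Put

$$f_1=1,\qquad f_j=x_{j-1}^d\quad(2\le j\le m),\qquad g_j=1+x_j\quad(1\le j\le m),$$

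and $f_p=0$, $g_p=1$. Then $\bar\theta=0$. For $\theta>0$, we have $F(\theta)=-\theta$ and

$$M(\theta)=\{x\ge0\mid \theta x_1\ge1,\ \ \theta x_j\ge x_{j-1}^d\ \ (2\le j\le m)\}.$$

This chain is a parametric version of Khachiyan's system with very large solutions (see Ref. 15). Its componentwise least point is $x_j=\theta^{-\kappa_j}$, where $\kappa_j=1+d+\cdots+d^{j-1}$. At this point, the $j$th ratio equals $\theta/(1+\theta^{\kappa_j})$. From $x^0=0$, we obtain

$$\theta_1=1,\qquad \theta_{k+1}=\theta_k/(1+\theta_k^{\kappa}).$$

Hence $\theta_k\to0$ and $\theta_{k+1}^{-\kappa}-\theta_k^{-\kappa}\to\kappa$, so that $\theta_k\sim(\kappa k)^{-1/\kappa}$. For $d=1$, the least point is the only vertex of $M(\theta)$. The simplex method therefore produces the same run.

The existence of an optimal solution does not restore linear convergence. Add a variable $z\in[0,1]$, and use $f_1=1-z$, $g_p=2-z$, and $g_j=2+x_j$ for $j\le m$. The value $\bar\theta=0$ is now attained at $x=0$, $z=1$. However, all subproblem solutions for $\theta>0$ have $z=0$. The least-norm run from the origin satisfies $\theta_{k+1}=\theta_k/(1+2\theta_k^\kappa)$.

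Some restriction on the growth of the numerators is also needed. Take $m=2$ and $f_2=\exp(x_1)$ in Example 4.1. Then $\theta_k-\theta_{k+1}\le\theta_k^2\exp(-1/\theta_k)$, and $\theta_k$ decreases more slowly than every negative power of $k$.

## 5. Linear Case

Let $f(x)=Ax+\alpha$ and $g(x)=Bx+\beta$ on a polyhedron $S$ with recession cone $K$. By linear programming, $i$ is free at $\theta$ if and only if

$$(\theta B-A)r\ge0\quad\text{and}\quad(\theta b_i-a_i)r>0\qquad\text{for some } r\in K.\tag{7}$$

Hence the critical values depend only on the cone

$$\Gamma=\{(Ar,Br)\mid r\in K\}\subset R^{2p},$$

which we call the *recession data* of the program.

Suppose that $K=R^n_+$, $A\ge0$, and $0<\tau_i<\infty$. Then $1/\tau_i$ is the supremum of the factors at which the von Neumann economy with inputs $A$ and outputs $B$ can expand with a surplus of good $i$. Theorem 2.1(b) is thus a nonlinear counterpart of the bound of Kemeny, Morgenstern, and Thompson (Ref. 16) on the number of expansion factors.

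For an inner critical value $\tau$, let

$$I=\{i\mid\tau_i>\tau\},\qquad J=\{i\mid\tau_i\le\tau\},\qquad \tau'=\min_{i\in I}\tau_i .$$

Let $1_J$ be the indicator vector of $J$, and put

$$Z(\theta)=\{r\in K\mid(\theta B-A)r\ge1_J\}.$$

By (7), $Z(\theta)\neq\emptyset$ for $\theta>\tau$. Denote its least-norm point by $r(\theta)$.

**Proposition 5.1.**

(a) $Z(\tau)=\emptyset$.

(b) There are an integer $\nu=\nu(\tau)\ge1$ and a vector $r_0\ne0$ such that $(\theta-\tau)^\nu r(\theta)\to r_0$ as $\theta\downarrow\tau$. The integer $\nu$ depends only on $\Gamma$ and $\tau$.

**Proof.** (a) Let $r\in Z(\tau)$. For $i\in I$, we have $b_ir=0$, since otherwise $i$ would be free at every $\theta>\tau$. For $\theta$ slightly below $\tau$, the vector $(\theta B-A)r$ is therefore nonnegative, and it is positive on $J$. Thus $\tau_j<\tau$ for all $j\in J$, and $\tau$ is not critical. This is a contradiction.

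(b) The function $r(\theta)$ is semialgebraic. So the set of constraints of $Z(\theta)$ that are active at $r(\theta)$ is constant on some interval $(\tau,\tau+\eta)$. On this interval, $r(\theta)$ is the least-norm solution of the active equations. After decreasing $\eta$, it is therefore a rational function of $\theta$. It has a pole at $\tau$, because a finite limit would belong to $Z(\tau)$. Let $\nu$ be the order of this pole.

By Hoffman's bound, $\|r(\theta)\|$ has the same order as

$$\min\{\|(u,v)\|\mid(u,v)\in\Gamma,\ \theta v-u\ge1_J\}.$$

Hence $\nu$ is determined by $\Gamma$ and $\tau$. □

In the next two theorems, starting points are understood to satisfy $F(\theta_1)>-\infty$.

**Theorem 5.1.** For given recession data $\Gamma$, the following statements are equivalent.

(a) There is no inner critical value.

(b) For every program with linear ratios and data $\Gamma$, and every starting point, the least-norm run stops at $\bar\theta$ or converges linearly to $\bar\theta$.

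(c) For every such program and starting point, some weighted run stops at $\bar\theta$ or converges to $\bar\theta$.

Moreover, each inner critical value is the false limit of a least-norm run for some program with data $\Gamma$.

**Proof.** Theorem 4.1(a) shows that (a) implies (b), and (b) clearly implies (c).

Now let $\tau$ be an inner critical value. By Proposition 5.1(a) and Farkas' lemma, there is $y\ge0$ with

$$y^T(A-\tau B)r\ge0\quad\text{for all } r\in K,\qquad\sum_{j\in J}y_j>0 .$$

Choose $L>0$ with $L\sum_{j\in J}y_j>2\sum_{i\in I}y_i$. For $(r,z)\in K\times[0,1]$, define $g_i=b_ir+1$ and

$$f_i=\begin{cases}a_ir+\tau+z-2,& i\in I,\\ a_ir+\tau+L(1-z)-z,& i\in J.\end{cases}$$

This program has data $\Gamma$. All ratios equal $\tau-1$ at $(0,1)$, so $\bar\theta\le\tau-1$. At a point with $z=0$, we have $\sum_i y_i(f_i-\tau g_i)>0$, so the largest ratio exceeds $\tau$.

Let $\tau<\theta<\tau'$. If $z>0$, then moving from $(r,z)$ to $(r+t\,r(\theta),0)$ with $t$ large strictly decreases every $h_i(\cdot,\theta)$. Hence every solution of every weighted subproblem at $\theta$ has $z=0$.

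Fix $\mu\in(\tau,\tau')$ and start from $(L\,r(\mu),0)$. All $h_i(\cdot,\mu)$ are negative at this point, so $\tau<\theta_1<\mu$. By induction, every weighted run has $\theta_k>\tau\ge\bar\theta+1$ for all $k$. Thus (c) fails. There is no critical value in $(\tau,\mu)$, so the least-norm run converges to $\tau$ by Theorem 4.1(a). □

**Theorem 5.2.** Let $\tau$ be an inner critical value of $\Gamma$, and let $\nu=\nu(\tau)$.

(a) For every program with linear ratios and data $\Gamma$, a least-norm run with limit $\tau$ satisfies $\theta_k-\tau=O(k^{-1/\nu})$.

(b) For some such program, $\bar\theta=\tau$ and there is a least-norm run with limit $\tau$ and $\theta_k-\tau\ge c\,k^{-1/\nu}$, where $c>0$.

(c) $\nu\le\min(n,p-1)$.

**Proof.** (a) Take $\hat x(\theta)$ from (4). For a sufficiently large constant $t$, we have $\hat x(\theta)+t\,r(\theta)\in M(\theta)$ for all $\theta>\tau$ near $\tau$. Hence $\|x^k\|=O((\theta_k-\tau)^{-\nu})$. The proof of Theorem 4.1(b) now applies with $\nu$ in place of $\kappa$.

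(b) On $S=K$, define $g_i=b_ir+1$ and $f_i=a_ir+\tau+(1_J)_i$. For $\tau<\theta<\tau'$,

$$F(\theta)=F_I(\theta)=\inf_{r\in K}\max_{i\in I}(a_i-\theta b_i)r-(\theta-\tau)=-(\theta-\tau),$$

because the infimum is finite and its objective is positively homogeneous. Thus $M(\theta)=Z(\theta)$ and $\bar\theta\le\tau$. A point whose ratios are all at most $\tau$ would lie in $Z(\tau)$. Hence $\bar\theta=\tau$, and this value is not attained. The least-norm run from $r(\mu)$, where $\tau<\mu<\tau'$, is therefore infinite. It has $x^k=r(\theta_k)$, and it converges to $\tau$ by Theorem 4.1(a).

Let $U$ be the set of rows of $(\theta B-A)r\ge1_J$ that are active at $r(\theta)$ for $\theta$ near $\tau$. We claim that $b_ir_0>0$ for some $i\in U$.

Otherwise, $b_ir_0=0$ for all $i\in U$, since $r_0\in K$. Multiply the active equations by $(\theta-\tau)^\nu$ and let $\theta\downarrow\tau$. This gives $a_ir_0=0$ for $i\in U$. It also shows that each constraint of $K$ that is active at $r(\theta)$ vanishes at $r_0$. Thus $r(\theta)\pm\epsilon r_0\in Z(\theta)$ for small $\epsilon$. The minimality of $\|r(\theta)\|$ then yields $r(\theta)^Tr_0=0$, which contradicts Proposition 5.1(b).

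For this index $i$, we have $-h_i(r(\theta),\theta)=\theta-\tau$ and $g_i(r(\theta))\ge c'(\theta-\tau)^{-\nu}$ for $\theta$ near $\tau$. With $e_k=\theta_k-\tau$, the equality in (1) gives $e_k-e_{k+1}\le Ce_k^{\nu+1}$. In particular, $e_{k+1}/e_k\to1$. The right inequality in (6), with $\nu$ in place of $\kappa$, now shows that $e_k^{-\nu}=O(k)$.

(c) Apply Proposition 4.2, with $d=1$, to the program in (b). □

The positivity assumption under which Ref. 2 treats the dual program also settles the primal algorithm, whenever the latter can be started.

**Corollary 5.1.** Let $S\subset R^n_+$, $B>0$, and $F(\theta_1)>-\infty$. For every choice of $x^k\in M(\theta_k)$, the algorithm stops at $\bar\theta$ or converges linearly to $\bar\theta$.

**Proof.** A vector $r$ satisfying (7) is nonzero, so $Br>0$. All indices are then free at every larger parameter. Thus $\tau_i=\tau^+$ for all $i$. In an infinite run, $\theta_2<\tau^+$, and $x^k\in X(\theta_2,0)$ for $k\ge2$. By Proposition 2.1(b), $\bar g(x^k)$ is bounded, and so is $x^k$. Now apply (3). □

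The worst-case exponent for linear ratios is the same if the simplex method is used in place of least-norm solutions.

**Proposition 5.2.** Suppose that, in an infinite run, each $(x^k,F(\theta_k))$ is a vertex of $\{(x,\lambda)\mid x\in S,\ H(x,\theta_k)\le\lambda\}$. Then $\theta_k-\theta_*=O(k^{-1/m})$, and this exponent cannot be improved.

**Proof.** Such a vertex solves a nonsingular system of $n+1$ active constraints. Expand its determinant along the column of $\lambda$. Each minor that occurs has order $n$ and at most $p-1$ rows depending on $\theta$. The determinant is therefore one of finitely many nonzero polynomials of degree at most $m$. Cramer's rule gives $\|x^k\|=O((\theta_k-\theta_*)^{-m})$. The bound follows from (3) and (6). Example 4.1 with $d=1$ attains it. □

Finally, Theorem 4.1(a) does not extend to the normalized algorithm of Ref. 3. On an unbounded region, normalization can create a false limit although $F$ has no jump.

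**Example 5.1.** Let $S=R^3_+$, $f_3=0$, $g_3=1$, and

$$f_1=11x_1-x_2-x_3,\quad g_1=1+10x_1,\qquad f_2=11x_2-x_1-x_3,\quad g_2=1+10x_2 .$$

Then $F(\theta)=-\theta$ for all $\theta$, $\bar\theta=0$, and there is no critical value. Start from $x^0=(1,0,0)$, so that $\theta_1=1$. The least-norm run of the original algorithm finds the optimal solution $x^1=0$ at once.

Now use the weights $w^k=g(x^{k-1})$, again with least-norm solutions. Suppose that the first two coordinates of $x^{k-1}$ are $(\rho,0)$ with $\rho>0$, and that $\theta=\theta_k\in[0.9,1]$. Put $s=11-10\theta\in[1,2]$. The solutions of the weighted subproblem are the points $x\ge0$ with

$$-sx_1+x_2+x_3\ge10\theta\rho,\qquad x_1-sx_2+x_3\ge0 .$$

Consider the vertex $(0,\rho',s\rho')$, where $\rho'=10\theta\rho/(1+s)\ge3\rho$. It equals

$$\lambda_1(-s,1,1)+\lambda_2(1,-s,1)+(s\lambda_1-\lambda_2)(1,0,0),$$

with

$$\lambda_1=\frac{1+s^2}{1+s}\,\rho',\qquad \lambda_2=\frac{s-1}{1+s}\,\rho'.$$

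This is a nonnegative combination of the normals of the active constraints. Hence the vertex is the least-norm solution $x^k$. Its largest ratio is

$$\theta_{k+1}=\theta_k\Bigl(1-\frac1{1+10\rho'}\Bigr).$$

The next iteration is the same with $x_1$ and $x_2$ interchanged. By induction, $\rho'\ge3^k$ at iteration $k$, and

$$\theta_k\ge1-\frac1{10}\sum_{j\ge1}3^{-j}=0.95\qquad\text{for all }k .$$
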